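# A Critical Dimension for the Validation of Two-Step Local Linear Predictions With Leave-Out Generated Regressors

Claude

*Autonomous unpublished manuscript*

**Abstract**

The cross-validated $R^2$ of stock return forecasts has been reported to rise sharply when a predicted bond yield is placed next to the covariates from which it was predicted. We determine what this criterion estimates when the predicted yield is a leave-one-out or leave-block-out fit and only the second step is cross-validated. Both steps are local linear with a smooth kernel, and forecasts are truncated. The data follow a smooth, bounded, geometrically mixing model, and the smoothing windows shrink while holding polynomially many observations. If the first step has at most three covariates, the criterion, maximised over a dyadic bandwidth grid, converges to the $R^2$ of an infeasible regression that knows the realised yield. With four or more covariates it is consistent. We derive the exact limit across the transition in the bandwidths, where the forecast itself can be inconsistent. In-sample fitted values and nested validation both give valid criteria in every dimension. Finally, for fixed covariates, Gaussian errors with imperfect nonzero correlation, and a first step linear in the yields, no second step can beat the noise level asymptotically if and only if the generating matrix has rank $o(n)$.

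*Keywords:* Prediction; Cross-validation; Generated regressors; Stacking; Stock returns

*JEL:* C14; C52; C53; G17

## 1. Introduction and Motivation

Whether stock returns can be predicted better than by their historical mean is a long-standing question, see Welch and Goyal (2008) and Campbell and Thompson (2008). Yearly records are too short for a large hold-out sample. Actuarial studies therefore often rely on the validated $R^2$ of Nielsen and Sperlich (2003), denoted $R_V^2$, which is based on cross-validation.

Scholz et al. (2016) first predict the bond yield of the coming year and then use this prediction in a local linear regression for stock returns. On Danish data, $R_V^2$ rises from 5.9% to 28.3%. In their best models, all covariates of the first step appear again in the second. The predicted yield then estimates a function of regressors that are already present, so it cannot raise the population $R^2$. What does the criterion measure in this situation?

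We answer this question for the construction that looks most careful. Each yield is predicted without its own observation, possibly without its neighbours in time as well, and the second step is then cross-validated. Under the conditions of Section 2, the answer depends on the number $d$ of first-step covariates. For $d\le3$, the maximised $R_V^2$ converges to the $R^2$ available to an investor who already knows the coming year's yield and uses it linearly. If returns are unpredictable and the innovations are homoscedastic with correlation $\rho$, the limit is $\rho^2$ instead of zero. For $d\ge4$, the criterion is consistent. It is also consistent, in every dimension, with ordinary in-sample fitted values. Leaving observations out of the first step is what causes the failure.

The following heuristic explains the number four. Let the two steps have bandwidths $h_0$ and $h<h_0$, and put $M=nh_0^d$. A leave-out prediction differs from the full-sample fit by about $1/M$ times the omitted bond innovation. The second step removes the tangent plane of the full-sample fit. The remaining random curvature has size $M^{-1/2}(h/h_0)^2$. If this is below $1/M$, least squares isolates the innovation and magnifies it by a coefficient of order $M$. This requires $nh^d\ll M^{1-d/4}$, which is compatible with well-filled windows only for $d<4$.

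Out-of-sample predictions serve as regressors in stacking (Wolpert, 1992; Breiman, 1996) and in pre-validation (Tibshirani and Efron, 2002). Höfling and Tibshirani (2008) show that they distort the usual significance test. The closest idea to ours is due to Prokhorenkova et al. (2018), who observe that a leave-one-out category mean reveals the omitted label. Moscovich and Rosset (2022) study the bias of cross-validation after preprocessing. The principle of repeating all fitting inside the validation loop goes back at least to Stone (1974). To our knowledge, the non-vanishing limits for smoothers, the critical dimension and the rank criterion are new.

The theory of generated regressors concerns estimation and inference rather than validation, see Sperlich (2009), Mammen et al. (2012), Escanciano and Pérez-Izquierdo (2026) and Wu et al. (2026). The results of Mammen et al. (2012) and Scholz et al. (2016) require the true second-step regressors to have a density. Here these regressors lie on a surface.

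Section 2 sets up the procedure and Section 3 states the results. Section 4 treats other learners and discusses the Danish evidence. Section 5 concludes, and all proofs are in the Appendix.

## 2. The prediction and validation framework

We observe bond yields $b_t$, returns $Y_t$ and covariates $X_t=(W_t,U_t)\in[0,1]^d\times[0,1]^{d'}$ for $t=1,\dots,n$. Here $d\ge1$, $d'\ge0$ and $D=d+d'$. The vector $X_t$ is known at time $t-1$ and may contain lagged yields and returns. The model is

$$b_t=p(W_t)+\zeta_t,\qquad Y_t=m(X_t)+\varepsilon_t, \tag{1}$$

where $\zeta_t$ and $\varepsilon_t$ are martingale differences for $\mathcal F_t=\sigma(X_{s+1},b_s,Y_s:s\le t)$. Write $x=(w,u)$, let $|\cdot|$ be the maximum norm, and put

$$\sigma^2(x)=E(\zeta_t^2\mid X_t=x),\qquad \gamma(x)=E(\varepsilon_t\zeta_t\mid X_t=x).$$

We make the following assumptions.

- **(A1)** The process $(X_t,b_t,Y_t)$ is bounded and strictly stationary, with strong mixing coefficients $\alpha(j)\le e^{-cj}$ and $\operatorname{var}Y>0$. Moreover, $\sup_{j\ge1}P(|W_j-W_0|\le z)\le Cz^c$ for some $C,c>0$ and all $z>0$.
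- **(A2)** The density $f$ of $X_t$ and the functions $m,\sigma^2,\gamma$ are Lipschitz on $[0,1]^D$, with $f,\sigma^2>0$. The function $p$ is $C^3$. Either $p$ is affine, and we set $\kappa=0$, or $\nabla^2p\ne0$ almost everywhere, and we set $\kappa=1$.
- **(A3)** The kernel $K$ is a symmetric density, positive on $(-1,1)$ and zero elsewhere. Its derivative is Lipschitz, and $K''$ has a right-continuous version of bounded variation.

The quartic kernel satisfies (A3). For vector arguments, $K$ denotes the product kernel. We write $K_0$ for its value at $0\in\mathbb R^d$ and $f_W$ for the density of $W_t$.

Let $\hat p$ be the local linear regression of $b_s$ on $W_s$ with bandwidth $h_0$, and let $\hat p_{-I}$ omit the observations in $I$. Following Burman et al. (1994), we omit blocks $I_t=\{s:|s-t|\le J\}$, where $0\le J\le n^{o(1)}$. The case $J=0$ is leave-one-out. The generated regressor is

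$$\hat b_t=\hat p_{-I_t}(W_t). \tag{2}$$

The second-step estimate at $(b,x)$ is the value there of the least squares fit of $Y_s$ on $(1,X_s,\hat b_s)$ with weights

$$K\Big(\frac{W_s-w}{h}\Big)K\Big(\frac{U_s-u}{h_u}\Big)K\Big(\frac{\hat b_s-b}{h_b}\Big).$$

It is truncated to $[-T,T]$, where $T$ is a sufficiently large constant. Singular fits may be defined arbitrarily. Let $\hat Y_t$ be the estimate at $(\hat b_t,X_t)$ computed from the rows $s\notin I_t$, and let $\bar Y_{-t}$ be the mean of their returns. Then

$$R_V^2=1-\frac{\sum_t(Y_t-\hat Y_t)^2}{\sum_t(Y_t-\bar Y_{-t})^2}. \tag{3}$$

We compare this with two population values,

$$R^2=1-\frac{E\varepsilon^2}{\operatorname{var}Y},\qquad R_+^2=R^2+\frac{E\{\gamma^2(X)/\sigma^2(X)\}}{\operatorname{var}Y}.$$

No forecast based on the past has a population value above $R^2$. The value $R_+^2$ belongs to the infeasible predictor $m(X_t)+\gamma(X_t)\zeta_t/\sigma^2(X_t)$, which is the best one that is affine in $b_t$ given $X_t$.

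The forecast actually issued at a new point is $\hat m(x)$, the second-step estimate at $(\hat p(w),x)$ computed from all rows. Its performance on an independent observation is

$$R_O^2=R^2-\frac{\int(\hat m-m)^2f}{\operatorname{var}Y}\le R^2.$$

The nested criterion $R_N^2$ is defined as in (3), except that the training regressors for $\hat Y_t$ are recomputed as $\hat p_{-(I_s\cup I_t)}(W_s)$.

Fix $0<\eta<1/(7D)$ and put $M=nh_0^d$ and $\delta=\min(h_0,h)$. Bandwidths are *admissible* if

$$h_0,h,h_u\le n^{-\eta},\qquad n\delta^dh_u^{d'}\ge n^{\eta},\qquad h_b\ge\max\Big\{h,\;n^\eta\Big(\frac1M+\frac{\delta}{h_0\sqrt M}\Big)\Big\}. \tag{4}$$

If $d'=0$, we drop $h_u$. Thus windows shrink and are well filled, and $h_b$ exceeds the noise of the generated regressor within a window. In particular, the first step cannot interpolate the yields. A *grid* is a deterministic set of $n^{o(1)}$ admissible bandwidth vectors. The *dyadic grid* consists of all admissible vectors with entries in $\{1,\frac12,\frac14,\dots\}$.

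## 3. Mathematical analysis

The behaviour of $R_V^2$ is governed by

$$\Lambda=\Lambda_1+\Lambda_2,\qquad \Lambda_1=\kappa Mh^2,\qquad \Lambda_2=\sqrt M\,(\delta/h_0)^2. \tag{5}$$

The two terms measure the systematic and the random nonlinearity of $\hat p$ in a second-step window, in units of $1/M$.

Below, $c$ and $C$ are positive constants depending only on the model, the kernel and $\eta$. The letter $L$ denotes a deterministic factor $n^{o(1)}$. All three may change from line to line, and $n$ is large. We need two known inequalities.

**Lemma 3.1** (Merlevède et al., 2009, Theorem 2). *Let $Z_t$ be stationary and centred, with $|Z_t|\le1$ and $\alpha(j)\le e^{-cj}$. Put $s^2=\sum_{j\in\mathbb Z}|\operatorname{cov}(Z_0,Z_j)|$. Then, with constants depending only on the mixing rate,*

$$P\Big(\Big|\sum_{t\le n}Z_t\Big|\ge z\Big)\le C\exp\Big(-\frac{c'z^2}{ns^2+1+z\log^2n}\Big).$$

**Lemma 3.2** (Heyde and Brown, 1970). *Let $Z_t$ be martingale differences with $\sum_tEZ_t^2=1$. The Kolmogorov distance of $\sum_tZ_t$ from the standard normal law is at most*

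$$C\Big\{\sum_tEZ_t^4+E\Big(\sum_tE(Z_t^2\mid\mathcal F_{t-1})-1\Big)^2\Big\}^{1/5}.$$

Our first proposition supplies one event on which most of the analysis is deterministic.

**Proposition 3.3.** *Assume (A1)–(A2). On events $\mathcal E_n$ with $P(\mathcal E_n)\to1$, for all axis-parallel boxes $A$ and all $\xi_t\in\{1,\zeta_t,\varepsilon_t,\zeta_t^2,\varepsilon_t\zeta_t\}$,*

$$\Big|\sum_t\big\{\xi_t1_A(X_t)-E\,\xi_t1_A(X_t)\big\}\Big|\le L(1+n\operatorname{vol}A)^{1/2}.$$

From now on, (A1)–(A3) and (4) are in force. Write $\hat p=\bar p+\bar\zeta$, where $\bar p$ smooths the values $p(W_t)$ and $\bar\zeta$ smooths the $\zeta_t$. Put

$$\nu(w)=\frac1M\sum_tK\Big(\frac{W_t-w}{h_0}\Big)\zeta_t,\qquad \ell(w)=\frac{K_0}{Mf_W(w)}.$$

**Proposition 3.4.** *On $\mathcal E_n$, let $w$ have distance at least $3n^{-\eta}$ from the boundary. For $j=0,1,2$, almost everywhere within distance $h_0$ of $w$,*

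$$|\nabla^j(\bar p-p)|\le\kappa n^{-c},\qquad h_0^j|\nabla^j\bar\zeta|\le \frac{L}{\sqrt M},\qquad h_0^j\Big|\nabla^j\Big(\bar\zeta-\frac{\nu}{f_W(w)}\Big)\Big|\le \frac{n^{-c}}{\sqrt M}. \tag{6}$$

*Uniformly over sets $I$ with at most $4J+2$ elements,*

$$\hat p_{-I}(w)=\hat p(w)-\ell(w)\Big\{\frac1{K_0}\sum_{i\in I}K\Big(\frac{W_i-w}{h_0}\Big)\zeta_i+O(n^{-c})\Big\}. \tag{7}$$

Call $x$ *interior* if its distance from the boundary is at least $6n^{-\eta}$. Around $x$ we use local coordinates $y=(y_W,y_U)\in[-1,1]^D$, with data points $y_s=((W_s-w)/h,(U_s-u)/h_u)$. The *window* of $x$ consists of the $s$ with $|y_s|\le1$, and we put $N=nh^dh_u^{d'}$.

Let $\pi_x$ be the probability measure with density proportional to

$$k_x(y)=K(y)\,K\big(\omega\,\nabla p(w)^\top y_W\big),\qquad \omega=h/h_b\in[0,1].$$

Let $G_x$ be the residual of $y\mapsto\hat p(w+hy_W)/\ell(w)$ after projection on the affine functions in $L^2(\pi_x)$. Put $Q_x=\int G_x^2\,d\pi_x$. In the next statement, $\iota=1$ covers leave-out regressors and $\iota=0$ covers in-sample ones.

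**Proposition 3.5.** *On $\mathcal E_n$, let $x$ be interior and $\iota\in\{0,1\}$. Run the second step, with at most $L$ rows deleted, on regressors $\tilde b_s$ and at the point $(\tilde b,x)$, where*

$$\tilde b_s=\hat p(W_s)-\iota\ell(w)(\zeta_s+e_s),\qquad \tilde b=\hat p(w)-\iota\ell(w)z,\qquad |e_s|,|z|\le L$$

*in the window. Let $\bar e^2$ be $N^{-1}$ times the sum of $e_s^2$ over the window, and suppose $\tau^2=\iota\sigma^2(x)+Q_x>0$. If*

$$(1+\Lambda/\tau)^3\,(n^{-c}+\iota\bar e/\tau)\le n^{-\theta} \tag{8}$$

*for a fixed $\theta>0$, then the estimate before truncation is, uniformly,*

$$m(x)+\iota\,\gamma(x)\frac{z-G_x(0)}{\tau^2}+o(1).$$

Random subsets of $[0,1]^D$ indexed by a grid are called *negligible* if their volume and the fraction of the $X_t$ they contain both tend to zero in probability, uniformly over the grid.

**Proposition 3.6.** *For every grid and every sufficiently small $\theta>0$, the sets of interior $x$ with $Q_x<n^{-\theta}\Lambda^2$ are negligible.*

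For a symmetric $d\times d$ matrix $H$, let $\mu$ and $v$ be the mean and variance of $\frac12y_W^\top Hy_W$ under $\pi_x$. Define

$$\psi_V(x,H)=\frac{\gamma^2(x)}{\operatorname{var}Y}\,\frac{\mu^2+v^2/\sigma^2(x)}{\{\sigma^2(x)+v\}^2},\qquad \psi_O(x,H)=\frac{\gamma^2(x)}{\operatorname{var}Y}\,\frac{\mu^2}{\{\sigma^2(x)+v\}^2}.$$

The relevant matrix is

$$H_n(w)=\frac{\Lambda_1f_W(w)\nabla^2p(w)+\Lambda_2\Xi_n(w)}{K_0},\qquad \Xi_n(w)=\frac1{\sqrt M}\sum_t(\nabla^2K)\Big(\frac{W_t-w}{h_0}\Big)\zeta_t.$$

**Proposition 3.7.** *For every sufficiently small $\theta>0$, the following holds uniformly over any grid. If $\Lambda>n^{10\theta}$, then $R_V^2$, $R_O^2$ and $R_N^2$ all equal $R^2+o_P(1)$. If $\Lambda\le n^{10\theta}$, then*

$$\begin{aligned}R_V^2&=R_+^2-\int\psi_V(x,H_n(w))f(x)\,dx+o_P(1),\\ R_O^2&=R^2-\int\psi_O(x,H_n(w))f(x)\,dx+o_P(1)=R_N^2+o_P(1).\end{aligned} \tag{9}$$

We can now state the main results. Let $\Xi$ be a centred Gaussian symmetric matrix, independent of $X$, with $\operatorname{cov}(\Xi_{ij},\Xi_{kl})=\int\partial_{ij}K\,\partial_{kl}K$. Put $s^2(w)=f_W(w)E(\zeta^2\mid W=w)$.

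**Theorem 3.8.** *Assume (A1)–(A3) and take a deterministic admissible bandwidth sequence. The following limits hold in probability.*

*(a) If $\Lambda\to0$, then $R_V^2\to R_+^2$ and $R_O^2\to R^2$.*

*(b) If $\Lambda\to\infty$, then $R_V^2\to R^2$ and $R_O^2\to R^2$.*

*(c) Suppose $\Lambda_1\to\lambda_1<\infty$, $\Lambda_2\to\lambda_2<\infty$, and $\omega$ converges. With $\psi_V$ and $\psi_O$ taken at the limit of $\omega$,*

$$R_V^2\to R_+^2-E\psi_V(X,H),\qquad R_O^2\to R^2-E\psi_O(X,H),$$

*where $H=\{\lambda_1f_W(W)\nabla^2p(W)+\lambda_2s(W)\Xi\}/K_0$.*

If $\lambda_2>0$ in (c), then $\mu$ is a nondegenerate normal variable given $X$. For $\gamma\not\equiv0$ it follows that $E\psi_O>0$, so the issued forecast is itself inconsistent.

**Theorem 3.9.** *Assume (A1)–(A3) and maximise $R_V^2$ over the dyadic grid. Then, in probability,*

$$\max R_V^2\;\longrightarrow\;\begin{cases}R_+^2,& d\le3,\\ R^2,& d\ge4.\end{cases}$$

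*For $d\ge4$, both $R_V^2$ and $R_O^2$ converge to $R^2$ uniformly over every grid. For $d\le3$, the limit $R_+^2$ is already attained with the usual first-step bandwidth $h_0=n^{-1/(d+4)}$ and with $h=h_b=h_0^2/\log n$, $h_u=n^{-\eta}$.*

The limits do not depend on $J$. They persist when the gap grows like $\log^2n$, which makes the omitted observation practically independent of the raw training data. Two other changes do repair the criterion.

**Corollary 3.10.** *Under (A1)–(A3), for every $d$ and uniformly over every grid:*

*(a) $R_N^2-R_O^2\to0$ in probability.*

*(b) If (2) is replaced by $\hat b_t=\hat p(W_t)$, then $R_V^2\to R^2$ and $R_O^2\to R^2$ in probability.*

## 4. Examples and empirical implications

### 4.1. Pure noise

Let $(b_t,Y_t)$ be bounded i.i.d. pairs with correlation $\rho$, where $b_t$ has a positive Lipschitz density on $[0,1]$. Take $X_t=W_t=(b_{t-1},\dots,b_{t-d})$. Nothing is predictable, and (A1)–(A2) hold.

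By Theorem 3.9, the maximised criterion tends to $\rho^2$ with one, two or three lags, and to zero with four or more. The choice $Y_t=b_t$ is stacking with the original covariates retained. For $d\le3$, its smallest cross-validated error tends to zero on pure noise.

### 4.2. Linear regression in both steps

Consistency for $d\ge4$ comes from curvature that the local linear second step cannot remove. A linear first step has no curvature.

**Proposition 4.1.** *Assume (A1)–(A2). Let $J=0$ and use ordinary least squares with an intercept in both steps, without truncation. Put $\tilde W=(1,W^\top)^\top$ and $\chi=\tilde W^\top(E\tilde W\tilde W^\top)^{-1}\tilde W$. Let $\zeta^*$ be the residual of the population regression of $b$ on $\tilde W$. For every $d$, $R_V^2$ converges almost surely to the population $R^2$ of the linear regression of $Y$ on $(1,X,\chi\zeta^*)$.*

*If $p,m$ are affine and $\sigma^2,\gamma$ are constant, this limit is*

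$$R^2+\frac{(d+1)^2}{E\chi^2}\,(R_+^2-R^2).$$

For one covariate with kurtosis three, the factor is $2/3$.

### 4.3. Arbitrary second steps

Which generated regressors are safe whatever learner follows? In this subsection we replace (A1)–(A3) by a different setting. The covariates are fixed, and the pairs $(\zeta_t,\varepsilon_t)$ in (1) are i.i.d. and centred, with finite variances. The vector of generated regressors is $\hat b=Ab$ for a fixed matrix $A$. A *validated forecast* $\hat Y_t$ is any measurable function of $\hat b$ and $(Y_s)_{s\ne t}$. Let $\Pi$ be the orthogonal projection on the row space of $A$.

**Theorem 4.2.** *(a) Suppose $(\zeta,\varepsilon)$ has a density $g$ whose square root is absolutely continuous in its first argument, with $\mathcal I=4\int(\partial_1\sqrt g)^2<\infty$. All validated forecasts bounded by $T$ satisfy*

$$\Big|\frac1n\sum_tE(Y_t-\hat Y_t)^2-E\varepsilon^2-\frac1n\sum_tE\{\hat Y_t-m(X_t)\}^2\Big|\le C_gT\sqrt{\frac{\operatorname{rank}A}{n}}.$$

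*(b) Suppose $(\zeta,\varepsilon)$ is normal with correlation $0<|\rho|<1$. Over all validated forecasts,*

$$\min\frac1n\sum_tE(Y_t-\hat Y_t)^2=\frac{E\varepsilon^2}{n}\sum_t\frac{1-\rho^2}{1-\rho^2+\rho^2\Pi_{tt}}.$$

*This tends to the noise level $E\varepsilon^2$ if and only if $\operatorname{rank}A=o(n)$.*

Consider least squares on $k$ basis functions, with hat matrix $S$ and its diagonal part $S_\circ$. In-sample fitting has rank at most $k$, and $V$-fold cross-fitting has rank at most $Vk$. Leave-one-out fitting has $A=(I-S_\circ)^{-1}(S-S_\circ)$, whose rank is at least $n-k$ when all leverages lie in $(0,1)$. Thus cross-fitting is safe when $Vk=o(n)$, whereas leave-one-out is unsafe even for $k=1$.

### 4.4. The Danish evidence

The three best excess-return models of Scholz et al. (2016) reach 30.3%, 28.9% and 28.3%. Each has one or two first-step covariates, all repeated in the second step. The study uses the quartic kernel and chooses bandwidths by the final $R_V^2$. It also finds little change when blocks of up to seven observations are omitted.

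These features agree with Theorem 3.9. With homoscedastic innovations, $R_+^2=R^2+\rho^2(1-R^2)$. An innovation correlation of about 0.49 would then turn 5.9% into 28.3%.

Their Table 3 offers a further clue. With one covariate and least squares in both steps, in-sample fitted yields would make its three parametric specifications equivalent. For the dividend-price ratio, the reported values are $-1.3\%$, $10.0\%$ and $16.4\%$.

This does not prove that the reported gain is spurious. The article does not specify whether the generated yields are leave-out fits, we have not reanalysed the data, and our results are asymptotic. The article also reports an expanding-window mean squared error of 0.044, against 0.049 for the historical mean. Forecasts computed from past data alone are not exposed to the mechanism studied here.

## 5. Concluding remarks and outlook

Two steps that each omit the test observation need not form an out-of-sample procedure. The omitted yield shifts the other generated regressors only slightly, but the second step can undo this small scale. Under our conditions, maximising the validated $R^2$ of a two-step local linear predictor produces a non-vanishing spurious gain exactly when $d\le3$ and $\gamma\not\equiv0$. Nested validation removes it. Comparing $R_V^2$ with $R_N^2$ is therefore a direct check on published gains.

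We have not treated rougher kernels, windows with boundedly many observations, or second steps that omit some first-step covariates. Extending the rank criterion to nonlinear first steps also remains open.

## Appendix A. Proofs

**Proof of Proposition 3.3.** Put $V=\operatorname{vol}A+1/n$. By the Cauchy–Schwarz inequality and the covariance inequality for bounded mixing variables, the lag-$j$ covariance of $\xi_t1_A(X_t)$ is at most $C\min(V,e^{-cj})$ in absolute value. Hence

$$s^2\le CV\log n. \tag{A.1}$$

Lemma 3.1 with $z=(nV)^{1/2}\log^4n$ gives a failure probability of at most $C\exp(-c\log^2n)$. Take a union bound over boxes in the unit cube with corners in $n^{-1}\mathbb Z^D$. Any other box differs from one of these by a subset of $2D$ lattice slabs of volume $1/n$. Each slab contains at most $C\log^4n$ observations. ∎

We record two consequences that hold on $\mathcal E_n$.

First, let $\phi$ be a sum of boundedly many products of univariate right-continuous functions with uniformly bounded variation and support in $[-2,2]$. Let $S_\phi(w)$ be the centred version of $M^{-1}\sum_t\xi_t\phi((W_t-w)/h_0)$. The function $\phi$ is a signed mixture of box indicators with bounded total mass. The indicators of a box and of its translate differ by a signed sum of $2d$ thin boxes. Therefore, for $|w-w'|\le h_0$,

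$$|S_\phi(w)|\le\frac L{\sqrt M},\qquad |S_\phi(w)-S_\phi(w')|\le\frac L{\sqrt M}\Big(\frac{|w-w'|}{h_0}+\frac1M\Big)^{1/2}. \tag{A.2}$$

Second, let $x$ be interior. Let $\phi$ be a possibly random function on $[-1,1]^D$ with $|\phi|\le1$ and Lipschitz constants $h/\delta$ in $y_W$ and $1$ in $y_U$. Then

$$\frac1N\sum_{|y_s|\le1}\phi(y_s)\xi_s=f(x)E(\xi\mid X=x)\int\phi+O(n^{-c}). \tag{A.3}$$

To see this, divide the window into boxes with sides of order $n^{-\eta/(2D)}\delta$ in $w$ and $n^{-\eta/(2D)}h_u$ in $u$. On each box, $\phi$ varies by $O(n^{-\eta/(2D)})$. By (4), each has $n\operatorname{vol}A\ge cn^{\eta/2}$. Now apply Proposition 3.3 and (A2) box by box.

**Proof of Proposition 3.4.** Put $v_t=(W_t-w)/h_0$ and $r(v)=(1,v^\top)^\top$. For $y\in[-1,1]^d$ and responses $a_t$, define

$$\hat S(y)=\frac1M\sum_tK(v_t-y)r(v_t-y)r(v_t-y)^\top,\qquad T_a(y)=\frac1M\sum_tK(v_t-y)r(v_t-y)a_t.$$

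The local linear estimate at $w+h_0y$ is the first entry of $\hat S(y)^{-1}T_a(y)$. In the proof of (6), each remainder bound also holds for the first two derivatives in $y$.

By (A.2) and the Lipschitz property of $f_W$,

$$\hat S=f_W(w)S_0+O(n^{-c}),\qquad T_\zeta=O(LM^{-1/2}).$$

Here $S_0=\int Krr^\top$ is diagonal and positive definite, with first entry one. The first entry of $T_\zeta(y)$ is $\nu(w+h_0y)$. This proves the last two bounds in (6).

The smoother reproduces affine functions, so $\bar p=p$ if $\kappa=0$. Otherwise, subtract the tangent plane of $p$ at $w$. The remaining responses are $h_0^2\{q(v_t)+O(h_0)\}$, where $q(v)=\frac12v^\top\nabla^2p(w)v$. By (A.2), their smoothed value is

$$h_0^2\Big\{\int K(v)q(y+v)\,dv+O(n^{-c})\Big\}=h_0^2\Big\{q(y)+\int Kq+O(n^{-c})\Big\}.$$

Since $p$ is $C^3$, the first bound in (6) follows.

For (7), take $y=0$. Let $\hat\beta$ and $\hat\beta_{-I}$ be the two coefficient vectors. Deleting $I$ changes $\hat S$ and $T_b$ by $O(L/M)$. Hence both vectors equal $(p(w),0,\dots,0)^\top+O(n^{-c})$. Subtracting their normal equations gives

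$$\hat S(\hat\beta-\hat\beta_{-I})=\frac1M\sum_{i\in I}K(v_i)r(v_i)\{b_i-r(v_i)^\top\hat\beta_{-I}\}.$$

Whenever $K(v_i)>0$, the term in braces is $\zeta_i+O(n^{-c})$. Multiply by $\hat S^{-1}$ and take the first entry. ∎

**Proof of Proposition 3.5.** The density of $\pi_x$ is bounded above. It is also bounded below on a fixed cube $\{|y|\le2c_1\}$ with $0<c_1<1/2$. Thus the second-moment matrix $\Sigma_x$ of $(1,y)$ under $\pi_x$ is uniformly nonsingular.

We first bound $G_x$. If $h\le h_0$, subtract from $\hat p$ its tangent plane at $w$. If $h>h_0$, subtract the tangent plane of $\bar p$. In both cases (6) shows that the remainder, divided by $\ell(w)$, is at most $L\Lambda$ on the window, with gradient in $y$ at most $L\Lambda h/\delta$. Its affine projection has coefficients $O(L\Lambda)$. Consequently,

$$|G_x|\le L\Lambda,\qquad |\nabla_{y_W}G_x|\le L\Lambda h/\delta,\qquad |\nabla_{y_U}G_x|\le L\Lambda. \tag{A.4}$$

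Next, (6) gives, in the window,

$$\tilde b_s-\tilde b=\nabla p(w)^\top(W_s-w)+O\Big(hn^{-c}+\frac{L\delta}{h_0\sqrt M}+\frac LM\Big).$$

By (4), the weight of row $s$ is therefore $k_x(y_s)+O(n^{-c})$.

Holding the weights fixed, make an invertible affine change of regressors from $(X_s,\tilde b_s)$ to $(y_s,z_s/\tau)$, where

$$z_s=\iota(\zeta_s+e_s)-G_x(y_s).$$

This does not change the fit. The evaluation point becomes $(0,\{\iota z-G_x(0)\}/\tau)$. Put $r=1+\Lambda/\tau$ and $\epsilon_n=n^{-c}+\iota\bar e/\tau$. Since $\iota/\tau\le C$, the regressors and the evaluation point are bounded by $Lr$.

Divide the normal equations by $Nf(x)\int k_x$. Apply (A.3), using (A.4), to all terms that do not contain $e_s$, and the Cauchy–Schwarz inequality to the others. The deleted rows and the perturbation of the weights contribute $O(Lr^2n^{-c})$. Recall that $G_x$ is orthogonal to affine functions and that $E(\zeta\mid X)=E(\varepsilon\mid X)=0$. The Gram matrix and the vector of cross-products with $Y_s-m(x)$ are then

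$$\begin{pmatrix}\Sigma_x&0\\0&1\end{pmatrix}+O(Lr^2\epsilon_n),\qquad \begin{pmatrix}0\\ \iota\gamma(x)/\tau\end{pmatrix}+O(Lr^2\epsilon_n).$$

Solving and evaluating gives the asserted value, with error $O(Lr^3\epsilon_n)$. This is $o(1)$ by (8). ∎

**Proof of Proposition 3.6.** Let $\Delta_aF(w)=F(w+a)-2F(w)+F(w-a)$. Second differences annihilate affine functions. For $|a|\le c_1h$, the lower bound on the density of $\pi_x$ therefore gives

$$Q_x\ge ch^{-d}\int_{|w'-w|\le c_1h}\{M\Delta_a\hat p(w')\}^2\,dw'. \tag{A.5}$$

Put $\vartheta=n^{-\theta/7}$, with $\theta$ so small that $n^{-c}=o(\vartheta^3)$. We distinguish two cases.

*Case 1: $\Lambda_2\le\vartheta^2\Lambda_1$.* Then $\kappa=1$, so the set where the spectral norm of $\nabla^2p(w)$ is below $\vartheta$ is negligible. Outside it, take $a$ of Euclidean length $c_1h$ along an eigenvector whose eigenvalue has the largest modulus. By (6), throughout the domain of integration in (A.5),

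$$M|\Delta_a\hat p|\ge c_1^2\Lambda_1(\vartheta-Cn^{-c})-L\Lambda_2\ge c\vartheta\Lambda.$$

Thus $Q_x\ge c\vartheta^2\Lambda^2$.

*Case 2: $\Lambda_2>\vartheta^2\Lambda_1$.* Take $a=(c_1\delta,0,\dots,0)$. Then

$$M\Delta_a\nu(w')=\frac{\Lambda_2}{\sqrt M}\sum_t\zeta_t\,\phi\Big(\frac{W_t-w'}{h_0}\Big),\qquad \phi=(h_0/\delta)^2\Delta_{a/h_0}K.$$

The function $\phi$ is uniformly bounded and supported in $[-2,2]^d$. Plancherel's identity, restricted to frequencies in the unit cube, gives $\int\phi^2\ge c$.

Let $w'$ have distance at least $3n^{-\eta}$ from the boundary. The sum above is a martingale with variance of exact order $M$. Its standardised increments $Z_t$ satisfy $\sum EZ_t^4\le C/M$. As in (A.1), they also satisfy $\operatorname{var}(\sum Z_t^2)\le C\log n/M$. The second term in Lemma 3.2 is at most $2\sum EZ_t^4+2\operatorname{var}(\sum Z_t^2)$. Hence

$$P\Big(M\big|\Delta_ap(w')+\Delta_a\nu(w')/f_W(w')\big|\le\vartheta\Lambda_2\Big)\le C\vartheta.$$

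Let $\mathcal B$ be the set of such $w'$ at which this event occurs. By Fubini's theorem, Markov's inequality and a union bound, $\operatorname{vol}\mathcal B\le\vartheta^{1/2}$ at all grid points with probability tending to one. Outside $\mathcal B$, (6) yields

$$M|\Delta_a\hat p(w')|\ge\vartheta\Lambda_2-Cn^{-c}\Lambda\ge c\vartheta^3\Lambda.$$

So $Q_x\ge c\vartheta^6\Lambda^2$, unless $\mathcal B$ covers more than half of the cube in (A.5).

By Fubini's theorem, the exceptional centres have volume at most $C\operatorname{vol}\mathcal B$. They contain at most $Cn\operatorname{vol}\mathcal B$ observations, because each $w'$ lies within distance $h$ of at most $Cnh^d$ of the $W_t$. Since $c\vartheta^6\ge n^{-\theta}$ for large $n$, the claim follows in both cases. ∎

**Proof of Proposition 3.7.** The denominator in (3), divided by $n$, tends to $\operatorname{var}Y$. Because of the truncation, negligible sets of centres and $o_P(n)$ indices may be ignored. In particular, we need only consider interior centres.

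By (7), all three forecasts have the form in Proposition 3.5 with $\iota=1$. For $R_V^2$ and $R_N^2$ the centre is $x=X_t$. For $R_O^2$ we have $z=0$.

*The case $\Lambda>n^{10\theta}$.* Outside a negligible set, Proposition 3.6 gives $\tau\ge n^{-\theta/2}\Lambda$. Since $\bar e\le L$, the left side of (8) is at most $L(n^{3\theta/2-c}+n^{-8\theta})$. Thus (8) holds for small $\theta$. By (A.4),

$$|z-G_x(0)|/\tau^2\le Ln^{-9\theta}.$$

All three forecasts therefore equal $m(x)+o(1)$, which proves the first assertion.

*The case $\Lambda\le n^{10\theta}$.* Take $10\theta\le\eta/4$. Since $M\ge n^\eta$, (5) implies $\delta=h\le n^{-\eta/8}h_0$. The exponents $c$ below do not depend on $\theta$, so we may also assume $\theta<c/40$.

Call $s$ *crowded* if $|W_i-W_s|\le2n^{-\eta}$ for some $i\in I_s\setminus\{s\}$. By (A1) and Markov's inequality, at most $n^{1-c}$ indices are crowded, with probability tending to one. Each lies in the windows of at most $CN$ observations, and in the windows of a set of centres of volume at most $CN/n$. Hence the centres whose windows contain more than $n^{-c/2}N$ crowded indices form a negligible set.

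For an uncrowded $s$ in the window, (7) gives $e_s=O(n^{-c})$. For a crowded one, $|e_s|\le L$. After decreasing $c$, we obtain $\bar e\le n^{-c}$ outside a negligible set. Since $\tau$ is bounded away from zero, (8) holds. For the forecast in $R_V^2$ at an uncrowded $t$, we have $z=\zeta_t+O(n^{-c})$.

For the nested forecast, let $s$ and $t$ be uncrowded, with $s\notin I_t$ in the window of $X_t$. Only $i=s$ and $i=t$ contribute to (7). As $h/h_0\le n^{-\eta/8}$,

$$\hat p_{-(I_s\cup I_t)}(W_s)=\hat p(W_s)-\ell(W_t)\{\zeta_s+\zeta_t+O(n^{-c})\}.$$

Adding $\ell(W_t)\zeta_t$ to every generated regressor and to the evaluation point leaves the forecast unchanged. Proposition 3.5 then applies with $z=O(n^{-c})$.

We now identify $G_x$. By (6) and (A.2), the Hessian of $y_W\mapsto\hat p(w+hy_W)/\ell(w)$ equals $H_n(w)+O(n^{-c}\Lambda)$ almost everywhere in the window. Also $|H_n|\le L\Lambda$, and $H_n$ varies by $O(n^{-c}\Lambda)$ over a window. The measure $\pi_x$ is symmetric under $y\mapsto-y$, so the affine projection of a quadratic form is its mean. With $\mu$ and $v$ evaluated at $H_n(w)$,

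$$G_x(0)=-\mu+O(n^{-c}\Lambda),\qquad Q_x=v+O(Ln^{-c}\Lambda^2).$$

Put $\beta_1=\gamma/(\sigma^2+v)$ and $\beta_0=\mu\beta_1$. Proposition 3.5 shows that the forecast in $R_V^2$ is

$$m(X_t)+\beta_0(X_t)+\beta_1(X_t)\zeta_t+o(1). \tag{A.6}$$

The other two forecasts are $m+\beta_0+o(1)$.

By equivalence of norms on quadratic polynomials,

$$|\mu|\le C|H|,\qquad c|H|^2\le v\le C|H|^2, \tag{A.7}$$

uniformly in $x$ and $\omega$. Thus $\beta_0$ and $\beta_1$ are bounded by a constant, and truncation is inactive for these forecasts when $T$ is large.

Both functions vary by $o(1)$ over interior boxes with sides $h$ and $h_u$. This follows from the bounds on $H_n$, from (A2), and from the fact that the density of $\pi_x$ is Lipschitz in $x$. Partition the interior into boxes of this order and apply Proposition 3.3. We obtain

$$\frac1n\sum_t(Y_t-\hat Y_t)^2=E\varepsilon^2+\int(\beta_0^2+\beta_1^2\sigma^2-2\beta_1\gamma)f+o_P(1).$$

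The bracket equals $-\gamma^2/\sigma^2+\psi_V\operatorname{var}Y$, which gives the first line of (9). Without the term $\beta_1\zeta_t$, the bracket is $\beta_0^2=\psi_O\operatorname{var}Y$. This gives the second line. ∎

**Proof of Theorem 3.8.** We argue along subsequences on which $\omega$ converges and one case of Proposition 3.7 applies throughout. If $\Lambda>n^{10\theta}$, we are in (b) and there is nothing more to prove. So assume (9).

By (A.7), $\psi_V$ and $\psi_O$ are bounded. They are continuous in $(\omega,H)$ and vanish at $H=0$. As $|H|\to\infty$, uniformly in $x$ and $\omega$,

$$\psi_V\to\frac{\gamma^2}{\sigma^2\operatorname{var}Y},\qquad \psi_O\to0.$$

Fix distinct $w,w'\in(0,1)^d$. Their kernel supports are eventually disjoint. Apply Lemma 3.2 to linear combinations of the entries of $\Xi_n(w)$ and $\Xi_n(w')$, with the moment bounds from the proof of Proposition 3.6. Combinations with vanishing limit variance tend to zero in mean square. It follows that the pair converges in law to $(s(w)\Xi,s(w')\Xi')$, where $\Xi'$ is an independent copy of $\Xi$.

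In case (c), dominated convergence now shows that the means of the integrals in (9) tend to the stated expectations and that their variances tend to zero. Case (a) is the special case $\lambda_1=\lambda_2=0$.

In case (b), pass to a further subsequence with $\Lambda_1/\Lambda\to a\in[0,1]$. Then $K_0H_n(w)/\Lambda$ converges in law to

$$af_W(w)\nabla^2p(w)+(1-a)s(w)\Xi.$$

For almost every $w$, this matrix is almost surely nonzero. Indeed, its first entry has a density if $a<1$, and $a=1$ forces $\kappa=1$. Hence $|H_n(w)|\to\infty$ in probability for almost every $w$. Dominated convergence completes the proof. ∎

**Proof of Theorem 3.9.** The dyadic grid is nonempty and has $O(\log^4n)$ elements. Let $d\ge4$. Since $M\ge n\delta^d$, every admissible vector satisfies

$$\Lambda\ge\Lambda_2=M^{1/2-2/d}(n\delta^d)^{2/d}\ge(n\delta^d)^{1/2}\ge n^{\eta/2}.$$

The first case of Proposition 3.7 therefore applies throughout any grid.

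Let $d\le3$. Proposition 3.7 and $\psi_V\ge0$ give $\max R_V^2\le R_+^2+o_P(1)$. For the bandwidths in the statement, $M=h_0^{-4}$, and so $\Lambda\le2/\log^2n$.

These bandwidths are admissible. Indeed, $(4-d)/(4+d)\ge1/7>\eta(1+d')$, so

$$nh^dh_u^{d'}=n^{(4-d)/(4+d)-\eta d'}\log^{-d}n\gg n^\eta.$$

Moreover, $n^\eta h_0\to0$ and $n^\eta(h_0^4+h_0h)=o(h)$. Rounding each bandwidth down to a power of two preserves admissibility and $\Lambda\to0$. Theorem 3.8(a) now gives the matching lower bound. ∎

**Proof of Corollary 3.10.** Part (a) is contained in Proposition 3.7. For (b), apply Proposition 3.5 with $\iota=0$. By Proposition 3.6, $\Lambda/\tau\le n^{\theta/2}$ outside a negligible set. Hence (8) holds for small $\theta$, and the forecasts equal $m+o(1)$ there. ∎

**Proof of Proposition 4.1.** Let $S_{tt}$ and $\hat\zeta_t$ be the first-step leverages and residuals. The leave-one-out identity for least squares is

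$$\hat b_t=\hat p(W_t)-\frac{S_{tt}}{1-S_{tt}}\hat\zeta_t.$$

Since $\hat p$ is affine, replacing $\hat b_t$ by $nS_{tt}\hat\zeta_t/(1-S_{tt})$ changes none of the second-step forecasts. By boundedness and the ergodic theorem, this regressor equals $\chi_t\zeta_t^*+o(1)$ uniformly in $t$, almost surely.

The second-moment matrix of $(1,X,\chi\zeta^*)$ is nonsingular, because $X$ has a density and $\operatorname{var}(\chi\zeta^*\mid X)=\chi^2\sigma^2(X)>0$. Deleting one row changes the sample moments by $O(1/n)$. All deleted coefficient vectors thus converge uniformly to the population vector, which proves the first claim.

In the special case, $\zeta^*=\zeta$, and $\chi\zeta$ is orthogonal to $(1,X)$. It explains the additional variance $\gamma^2(E\chi)^2/(\sigma^2E\chi^2)$. Finally, $E\chi=d+1$. ∎

**Proof of Theorem 4.2.** (a) The expression inside the absolute value equals $-2n^{-1}\sum_tE\varepsilon_t\hat Y_t$. Suppose first that $\Pi_{tt}\le1/2$. With $\mathbf e_t$ the $t$-th unit vector, set

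$$a=\mathbf e_t-\frac{(I-\Pi)\mathbf e_t}{1-\Pi_{tt}}.$$

Then $a_t=0$, $Aa=A\mathbf e_t$, and $\|a\|_2^2=\Pi_{tt}/(1-\Pi_{tt})\le2\Pi_{tt}$. Consequently, $\hat Y_t$ is a fixed function of $(\zeta_s+\zeta_ta_s,\varepsilon_s)_{s\ne t}$.

Shifting the first argument of $g$ by $z$ changes $\sqrt g$ by at most $|z|\sqrt{\mathcal I}/2$ in $L^2$. Squared Hellinger distances are subadditive over products. Given $(\zeta_t,\varepsilon_t)$, the joint density of the shifted pairs is therefore within $|\zeta_t|\|a\|_2\sqrt{\mathcal I}$ of the unshifted one in $L^1$. Since $E\varepsilon_t=0$,

$$|E\varepsilon_t\hat Y_t|\le T\,E|\varepsilon\zeta|\,\sqrt{2\mathcal I\,\Pi_{tt}}.$$

If $\Pi_{tt}>1/2$, then trivially $|E\varepsilon_t\hat Y_t|\le TE|\varepsilon|\sqrt{2\Pi_{tt}}$. Sum over $t$, and use the Cauchy–Schwarz inequality with $\sum_t\Pi_{tt}=\operatorname{rank}A$.

(b) Scale both errors to unit variance. The means are fixed, so $\hat b$ generates the same $\sigma$-field as $\Pi\zeta$. Given $\Pi\zeta$, the vector $\varepsilon$ has covariance matrix $I-\rho^2\Pi$, whose inverse is $I+\rho^2(1-\rho^2)^{-1}\Pi$. The smallest mean squared error at $t$ is the conditional variance of $\varepsilon_t$ given $\Pi\zeta$ and $(\varepsilon_s)_{s\ne t}$. This is the reciprocal of the $t$-th diagonal entry of the inverse, which proves the formula.

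Each summand lies between $1-\rho^2(1-\rho^2)^{-1}\Pi_{tt}$ and $1-\rho^2\Pi_{tt}$. Averaging over $t$ gives the equivalence. ∎

## References

Breiman, L. (1996). Stacked regressions. *Machine Learning*, 24, 49–64.

Burman, P., Chow, E., Nolan, D. (1994). A cross-validatory method for dependent data. *Biometrika*, 81, 351–358.

Campbell, J. Y., Thompson, S. B. (2008). Predicting excess stock returns out of sample: Can anything beat the historical average? *Review of Financial Studies*, 21, 1509–1531.

Escanciano, J. C., Pérez-Izquierdo, T. (2026). Automatic locally robust GMM with machine-learning-generated regressors. arXiv:2301.10643.

Heyde, C. C., Brown, B. M. (1970). On the departure from normality of a certain class of martingales. *Annals of Mathematical Statistics*, 41, 2161–2165.

Höfling, H., Tibshirani, R. (2008). A study of pre-validation. *Annals of Applied Statistics*, 2, 643–664.

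Mammen, E., Rothe, C., Schienle, M. (2012). Nonparametric regression with nonparametrically generated covariates. *Annals of Statistics*, 40, 1132–1170.

Merlevède, F., Peligrad, M., Rio, E. (2009). Bernstein inequality and moderate deviations under strong mixing conditions. In *High Dimensional Probability V*, IMS Collections, 5, 273–292.

Moscovich, A., Rosset, S. (2022). On the cross-validation bias due to unsupervised preprocessing. *Journal of the Royal Statistical Society B*, 84, 1474–1502.

Nielsen, J. P., Sperlich, S. (2003). Prediction of stock returns: A new way to look at it. *ASTIN Bulletin*, 33, 399–417.

Prokhorenkova, L., Gusev, G., Vorobev, A., Dorogush, A. V., Gulin, A. (2018). CatBoost: Unbiased boosting with categorical features. *Advances in Neural Information Processing Systems*, 31.

Scholz, M., Sperlich, S., Nielsen, J. P. (2016). Nonparametric long term prediction of stock returns with generated bond yields. *Insurance: Mathematics and Economics*, 69, 82–96.

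Sperlich, S. (2009). A note on non-parametric estimation with predicted variables. *Econometrics Journal*, 12, 382–395.

Stone, M. (1974). Cross-validatory choice and assessment of statistical predictions. *Journal of the Royal Statistical Society B*, 36, 111–147.

Tibshirani, R., Efron, B. (2002). Pre-validation and inference in microarrays. *Statistical Applications in Genetics and Molecular Biology*, 1, Article 1.

Welch, I., Goyal, A. (2008). A comprehensive look at the empirical performance of equity premium prediction. *Review of Financial Studies*, 21, 1455–1508.

Wolpert, D. H. (1992). Stacked generalization. *Neural Networks*, 5, 241–259.

Wu, J., Bonvini, M., Kennedy, E. H., Brand, J. E., Xie, Y. (2026). On regression with estimated covariates and conditional effects given the propensity score. arXiv:2607.27685.
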